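# Negative Results for Queries with Deeper Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact identification with membership and equivalence queries when the hypotheses are much richer than the targets. We show that DNF formulas of size $n$ require $n^{\Omega(\log n/\log\log S)}$ queries, even if each hypothesis may be a union of OR-AND-OR circuits, finite automata and context free grammars of total size $S$, where $n\le S\le 2^{n^{\gamma}}$ for a small constant $\gamma>0$. The same bound holds for formulas of depth $d$ and hypotheses of depth $d+1$, both with an OR gate on top, for $d$ up to a small multiple of $\log n/\log\log S$. This determines exactly which levels of the constant-depth hierarchy can be used to learn which others with polynomially many queries. For $k$-DNF formulas with $n$ terms we obtain the tight bound $n^{\Theta(k)}$. No complexity assumption is used.

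**Keywords.** Concept learning, queries, constant-depth circuits.

## 1. Introduction

Suppose that a learner must identify an unknown DNF formula with polynomially many queries of polynomial size. Equivalence queries with DNF hypotheses do not suffice (Angluin, 1990). Equivalence queries with AND-OR-AND hypotheses do (Bshouty, Cleve, Gavaldà, Kannan, & Tamon, 1996). Neither result says whether the other form of depth three, OR-AND-OR, is enough, or whether automata or grammars could serve as hypotheses. We show that all of these fail. They fail even if the learner may take unions of them, use randomness, and ask membership queries as well.

The argument works at every depth. Write $\Sigma_d$ and $\Pi_d$ for circuits of depth $d$ with an OR gate and an AND gate on top, respectively. Our main result (Theorem 8 and Corollary 9) is that $\Sigma_d$ formulas of size $n$ require

$$n^{\Omega(\log n/\log\log S)}$$

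membership and equivalence queries when the hypotheses are unions of $\Sigma_{d+1}$ circuits and context free grammars of size $S$. Thus, for fixed $d\ge2$, a learner with polynomially many queries needs hypotheses of size $2^{n^{\Omega(1)}}$. The depth in this statement is the best possible, because $\Pi_{d+1}$ hypotheses of polynomial size suffice.

## 2. Queries and hypotheses

Angluin (1990) proved that a representation with *approximate fingerprints* cannot be identified with polynomially many equivalence queries of polynomial size. She applied this to deterministic and nondeterministic automata, context free grammars, and DNF and CNF formulas. Our theorem admits all five representations as hypotheses at once, against a single family of DNF targets. These targets also have small nondeterministic automata and grammars. They cannot all have small deterministic automata, since those are learnable when membership queries are available (Angluin, 1987).

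For DNF hypotheses and equivalence queries alone, Hellerstein, Kletenik, Sellie, and Servedio (2012) sharpened Angluin's bound to a tight $2^{\tilde\Theta(\sqrt n)}$. With membership queries, learnability is characterized by the existence of small certificates (Hegedüs, 1995; Hellerstein, Pillaipakkamnatt, Raghavan, & Wilkins, 1996). Hellerstein and Raghavan (2005) used this to rule out learning $t$-term DNF with DNF hypotheses of $t^{1+\epsilon}$ terms, for some $\epsilon>0$. These DNF lower bounds all concern hypotheses of depth two. Other negative results allow membership queries, but bound the running time and rest on unproved assumptions (Angluin & Kharitonov, 1995; Feldman, 2009).

The closest results in circuit complexity are the oracle separations of Santha (1989) and Ko (1990), and the bounds of Viola (2014) for approximate counting. They show that one extra layer need not replace randomness. They concern promise problems, however, and a membership query may be asked outside the promise. We need a function that is defined everywhere, and randomized circuits for it whose error is superpolynomially small.

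## 3. The basic idea of decoys

We look for targets that vote almost unanimously on *every* example, and such that no hypothesis computes the outcome of the vote. We call the outcome a *decoy*. A teacher who answers as though the decoy were the target eliminates very few targets with each answer.

Our decoy has $N$ sites, each of which is active if one of its $M$ variables is 1. A sparse system of rules says that certain pairs of active sites must activate a third. The decoy accepts if some rule is broken or all sites are active. A target accepts if some rule is broken or $r$ particular sites are active. The rules are chosen so that an example obeying them has either very few active sites or all of them. This makes the vote almost unanimous.

A hypothesis equal to the decoy would have a single component that accepts many of the ways of activating all sites. We show that this component also accepts an example in which only a small core of sites is active. The rules are so sparse that the core can be made to obey them, and then the decoy rejects the example.

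Several ingredients are borrowed.

- Adding variables that certify a promise is in the spirit of the cheat sheets of Aaronson, Ben-David, and Kothari (2016).
- Passing to a core resembles the limit arguments of Håstad, Jukna, and Pudlák (1995).
- To increase the depth we compose with the formulas of Sipser (1983), as Ko does. We use the block restrictions of Håstad (1986) in the form of projections (Rossman, Servedio, & Tan, 2015; Chen, Oliveira, Servedio, & Tan, 2016).
- The exchange of pieces of parse trees comes from Angluin (1990).

## 4. Preliminaries

### 4.1. Representations

Logarithms are to base 2, and $[N]=\{1,\ldots,N\}$. A concept is a Boolean function on $\{0,1\}^n$. Vectors and functions are compared pointwise. A $t$-DNF or $t$-CNF formula has at most $t$ literals in each term or clause. No term contains a variable together with its negation.

A $\Sigma_d$ circuit has $d$ alternating layers of OR and AND gates of arbitrary fan-in, with an OR gate on top and literals as inputs. A $\Pi_d$ circuit has an AND gate on top. Fan-in one is allowed. The size of a circuit is its number of gates, and the size of a formula is its number of gates plus leaves.

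A *$t$-junta* is any function of at most $t$ variables. In a circuit *over $t$-juntas*, the inputs of the bottom gates are arbitrary $t$-juntas, which do not count toward the size. Grammars are context free and in Chomsky normal form, and their size is the number of nonterminals.

Let $H(d,S)$ be the class of concepts $C\vee\Gamma$, where

- $C$ is a $\Sigma_{d+1}$ circuit of size at most $S$ over $\lceil\log S\rceil$-juntas, and
- $\Gamma$ is the set of strings of length $n$ generated by a grammar of size at most $S$.

Either part may be identically 0. Up to a polynomial change in size, $H(2,S)$ already contains all unions of DNF formulas, CNF formulas, $\Sigma_3$ circuits, nondeterministic automata and grammars.

### 4.2. Exact identification

A membership query asks for the value of the target on an example. An equivalence query proposes a hypothesis from a class $H$. The teacher either confirms that it equals the target or returns an example on which they differ.

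A randomized algorithm *identifies* a family with $q$ queries if, for every target in the family and every teacher, it outputs the target after at most $q$ queries with probability at least $1/2$. Its running time and the form of its output are unrestricted. It may be told the number of variables and a bound on the size of the target.

### 4.3. The basic theorem for decoys

Let $T$ be a finite list of members of $H$, possibly with repetitions. A concept $F$ is an *$\epsilon$-decoy for $T$ against $H$* if $F\notin H$ and, on every example, at most a fraction $\epsilon$ of $T$ disagrees with $F$. The following is a distributional form of the certificate lower bound of Hegedüs (1995) and Hellerstein et al. (1996).

**THEOREM 1.** If $T$ has an $\epsilon$-decoy against $H$, then identifying $T$ with membership queries and equivalence queries from $H$ takes at least $1/(2\epsilon)-1$ queries.

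*Proof.* Let $F$ be the decoy. For each $h\in H$ fix an example $w_h$ with $h(w_h)\ne F(w_h)$. Use a teacher who returns $w_h$ whenever it is a counterexample to $h$.

Fix the random choices of the algorithm. Run it for at most $q$ queries, answering membership queries according to $F$ and each equivalence query $h$ with $w_h$. Collect the examples that occur. If the algorithm outputs a concept other than $F$, add an example on which that concept differs from $F$.

All but a fraction $(q+1)\epsilon$ of the targets agree with $F$ on the collected examples. For such a target the true run is the one just described. Any output of this run is wrong: either it is $F$, which is not in $T$, or it differs from the target on the added example. Averaging over the random choices gives $(q+1)\epsilon\ge1/2$. Q.E.D.

## 5. A family that votes almost unanimously

### 5.1. Sites and rules

The elements of $[N]$ are *sites*. A *rule* is an ordered triple $(a,b,c)$ of distinct sites. Given a system of rules, a set $K$ of sites is *closed* if $a,b\in K$ implies $c\in K$ for every rule $(a,b,c)$. The *closure* of a set is the least closed set containing it.

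**LEMMA 2.** For all sufficiently large $N$ there is a system of rules such that

1. for every integer $g$ with $1\le g\le N^{1/13}$, the closure of any set of at most $g$ sites has fewer than $3g$ sites, and
2. every closed set other than $[N]$ has fewer than $N^{4/5}$ sites.

*Proof.* Include each rule independently with probability $\theta=N^{-7/4}$.

The first part is a standard sparsity estimate, like those of Chvátal and Szemerédi (1988). Form a closure by adding one site at a time. If at most $g$ sites grow to $3g$ sites, these $3g$ sites contain at least $2g$ rules. The probability that such a set exists is at most

$$N^{3g}\big((3g)^3\theta\big)^{2g}=(729g^6N^{-1/2})^g\le(729N^{-1/26})^g.$$

The sum over $g$ tends to 0.

For the second part, take a set of $u$ sites with $N^{4/5}\le u<N$, and let $v=\min(u,N-u)$. Since $u(N-u)\ge vN/2$, the set is closed with probability at most

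$$\exp(-\theta u(u-1)(N-u))\le\exp(-vN^{1/20}/4).$$

At most $2N^v$ sets have a given value of $v\ge1$, so the sum of these probabilities also tends to 0. Q.E.D.

### 5.2. The vote

Fix such a system, and positive integers $M$ and $r$. We introduce Boolean variables called *atoms*. There is an atom $x_{a,i}$ for each site $a$ and each *label* $i\in[M]$. Site $a$ is *active* if some $x_{a,i}$ is 1.

For each $e=(a,b,c,i,j)$, where $(a,b,c)$ is a rule and $i,j$ are labels, there are also atoms $y_{e,1},\ldots,y_{e,M}$. Let $V$ be the conjunction, over all such $e$, of the clauses

$$x_{a,i}\wedge x_{b,j}\rightarrow y_{e,1},\qquad y_{e,l}\rightarrow x_{c,l}\vee y_{e,l+1}\quad(l<M),\qquad y_{e,M}\rightarrow x_{c,M}.$$

There are at most $2N^3M^3$ atoms and at most $2N^3M^3$ clauses. If $V$ holds, the set of active sites is closed. For $\alpha=(a_1,\ldots,a_r)\in[N]^r$, define

$$\Phi=\neg V\vee\bigwedge_{a=1}^N\bigvee_{i=1}^M x_{a,i},\qquad\qquad \phi_\alpha=\neg V\vee\bigwedge_{j=1}^r\bigvee_{i=1}^M x_{a_j,i}.$$

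The function $\phi_\alpha$ has a DNF formula with one term for each clause of $V$ and $M^r$ further terms of at most $r$ unnegated atoms. No term has more than two negated atoms.

**LEMMA 3.** For every assignment $z$ to the atoms, $\phi_\alpha(z)\ne\Phi(z)$ for at most a fraction $N^{-r/5}$ of the tuples $\alpha$.

*Proof.* If $\Phi(z)=1$, then every $\phi_\alpha(z)$ is 1. Otherwise the active sites form a closed set other than $[N]$, so there are fewer than $N^{4/5}$ of them. In this case $\phi_\alpha(z)=1$ only if all $r$ entries of $\alpha$ are active. Q.E.D.

### 5.3. Finding a core

A *labelling* is a map $\sigma:K\rightarrow[M]$ whose domain $K$ is closed. It is *total* if $K=[N]$. It determines an assignment $z^\sigma$ as follows.

- The atom $x_{a,i}$ is 1 exactly when $a\in K$ and $\sigma(a)=i$.
- For $e=(a,b,c,i,j)$, the atom $y_{e,l}$ is 1 exactly when $a,b\in K$, $\sigma(a)=i$, $\sigma(b)=j$ and $\sigma(c)\ge l$. Here $c\in K$ because $K$ is closed.

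This assignment satisfies $V$, and its active sites are those of $K$. Hence $\Phi(z^\sigma)=1$ if and only if $\sigma$ is total. If a labelling $\pi$ extends $\sigma$, then $z^\pi\ge z^\sigma$.

For a set $A$ of total labellings, let $A_\sigma$ be the set of its members that extend $\sigma$.

**LEMMA 4.** Let $g$ be an integer with $1\le g\le N^{1/13}$, and let $A$ contain more than a fraction $2^{-g}$ of the total labellings. There is a labelling $\sigma$ of fewer than $3g$ sites such that $A_\sigma$ is nonempty, and each atom that is 0 in $z^\sigma$ is 1 in $z^\pi$ for at most a fraction $2/M$ of the $\pi\in A_\sigma$. Moreover, $\Phi(z^\sigma)=0$.

*Proof.* Define the density of a labelling $\sigma$ with domain $K$ to be $|A_\sigma|/M^{N-|K|}$. Begin with the empty labelling.

Suppose that some site $a\notin K$ has some label $i$ in more than a fraction $2/M$ of $A_\sigma$. Fixing this label more than doubles the density. By averaging, we can label the rest of the closure of $K\cup\{a\}$ without lowering the density. Replace $\sigma$ by the result and repeat.

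A density is at most 1, so the process stops after fewer than $g$ steps. The final $K$ is the closure of the chosen sites. By Lemma 2, $|K|<3g<N$, and so $\Phi(z^\sigma)=0$.

Take an atom that is 0 in $z^\sigma$. If it is $x_{a,i}$ with $a\in K$, or $y_{e,l}$ with the first two sites of $e$ in $K$, then it is 0 for every extension of $\sigma$. In all other cases it can be 1 only if a particular site outside $K$ has a particular label. Since the process has stopped, this happens in at most a fraction $2/M$ of $A_\sigma$. Q.E.D.

Call a function $\psi$ of the atoms *$(L,\tau)$-narrow* if it has the following property. For every labelling $\sigma$ of fewer than $3L$ sites with $\psi(z^\sigma)=0$, there is a set $J$ of at most $\tau$ atoms, all 0 in $z^\sigma$, such that $\psi(z)=0$ whenever $z\ge z^\sigma$ and $z$ is 0 on $J$. A conjunction of any number of $(L,\tau)$-narrow functions is again $(L,\tau)$-narrow.

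**LEMMA 5.** Let $L$ be an integer with $1\le L\le N^{1/13}$, and let $2\tau<M$. If $\psi$ is $(L,\tau)$-narrow and $\psi\le\Phi$, then $\psi(z^\pi)=1$ for at most a fraction $2^{-L}$ of the total labellings $\pi$.

*Proof.* Otherwise apply Lemma 4, with $g=L$, to the set $A$ of these labellings. The resulting $\sigma$ has $\psi(z^\sigma)\le\Phi(z^\sigma)=0$. Take the corresponding set $J$. Every $\pi\in A_\sigma$ gives the value 1 to some atom of $J$. Hence $1\le 2\tau/M$, a contradiction. Q.E.D.

## 6. $k$-DNF formulas have decoys

We begin with the simplest application, which also gives a tight bound.

**THEOREM 6.** Let $n$ be sufficiently large, $k\ge6$, and $n\le S\le2^{n^{1/(100k)}}$. Some list of $k$-DNF formulas, each with $n$ variables and at most $n$ terms, has an $n^{-k/70}$-decoy against the $\Sigma_3$ circuits of size at most $S$.

**COROLLARY 7.** In this range, identifying $k$-DNF formulas of at most $n$ terms takes at least $n^{k/100}$ membership and equivalence queries when the hypotheses are $\Sigma_3$ circuits of size at most $S$.

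The elimination algorithm for $k$-DNF uses at most $(2n+1)^k+1$ equivalence queries, all of them $k$-DNF formulas (Valiant, 1984; Angluin, 1988). Thus the number of queries needed is $n^{\Theta(k)}$ whenever $S$ is also large enough to admit these formulas.

*Proof of Theorem 6.* Let

$$N=\lfloor n^{1/5}\rfloor,\qquad r=\lfloor k/2\rfloor,\qquad M=\lfloor N^{1/r}\rfloor,\qquad L=\lceil\log S\rceil+2.$$

We have $N\ge n^{1/6}$, $M\ge n^{1/(3k)}-1$ and $L\le n^{1/(100k)}+3$. The range of $S$ implies $n^{1/(100k)}\ge\log n$. So for large $n$ we have $2L<M$ and $L\le N^{1/13}$.

Obtain $F$ and $f_\alpha$ from $\Phi$ and $\phi_\alpha$ by replacing each atom with the AND of two new variables. Since $M^3\le M^r\le N$, at most $4N^4\le n$ variables are used. Each $f_\alpha$ has at most $9N^4$ terms, each of at most $\max(5,2r)\le k$ literals. It therefore has a $\Sigma_3$ circuit of size at most $n$. By Lemma 3, the fraction of the $f_\alpha$ that disagree with $F$ on any example is at most $N^{-r/5}\le n^{-k/70}$.

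Suppose that a $\Sigma_3$ circuit of size at most $S$ computes $F$. Set the unused variables to 0. For each atom independently, choose one of its two variables at random and set it to 1, and replace the other by the atom. This turns $F$ into $\Phi$.

A bottom clause with more than $L$ unnegated variables has one of them set to 1, except with probability at most $2^{-L}$. As $S2^{-L}\le1/4$, we can fix a choice for which this happens in all such clauses. Every remaining clause is $(L,L)$-narrow, with $J$ its set of unnegated atoms.

So $\Phi$ is an OR of at most $S$ functions that are $(L,L)$-narrow. By Lemma 5 it accepts $z^\pi$ for at most a quarter of the total labellings. But it accepts all of them. Q.E.D.

## 7. Formulas of every depth have decoys

In this section we prove the main result. We have not tried to optimize the constant.

**THEOREM 8.** Let $n$ be sufficiently large, $S\ge n$, and

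$$2\le d\le\frac{\log n}{2000\log\log S}.$$

Some list of $\Sigma_d$ formulas, each with $n$ variables and size at most $n$, has an $\epsilon$-decoy against $H(d,S)$, where $\epsilon=n^{-\log n/(1000\log\log S)}$.

**COROLLARY 9.** In this range, identifying $\Sigma_d$ formulas of size at most $n$ with membership queries and equivalence queries from $H(d,S)$ takes at least $n^{\log n/(2000\log\log S)}$ queries.

The corollary follows from Theorems 1 and 8. After defining the targets, we treat the circuit and the grammar in a hypothesis separately, using the same positive examples for both.

### 7.1. The targets

Let

$$N=\lfloor n^{1/4}\rfloor,\quad L=\lceil\log S\rceil+2,\quad M=512L^3,\quad r=\left\lfloor\frac{\log N}{\log M}\right\rfloor.$$

For large $n$ we have $\log N\ge(\log n)/5$ and $\log M\le4\log\log S$. Together with the bound on $d$, these give

$$M^{d+10}\le N,\qquad 13L^2\le M^{2/3}\le N^{1/13},\qquad r\ge\frac{\log n}{40\log\log S}.\tag{1}$$

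Also $M^r\le N$, $r\le M$, and $n\le S\le2^L/4$.

A *tree* is a read-once monotone $\Pi_{d-1}$ formula in which every gate has fan-in $M$. Give each atom $u$ its own $16L$ trees, all on disjoint variables, and let $G_u$ be their conjunction. Then $G_u$ is a $\Pi_{d-1}$ formula with at most $M^d$ leaves and top fan-in at most $M^2$. At most $2N^3M^{d+3}\le n$ variables are used.

Order the variables so that an example begins with $16L$ consecutive *stripes* of equal length, each holding the variables of one tree of every atom. The remaining positions are unused. Obtain $F$ and $f_\alpha$ from $\Phi$ and $\phi_\alpha$ by replacing each atom $u$ with $G_u$.

The formula for $\phi_\alpha$ has at most $3N^3M^3$ terms. Each has at most $M$ literals, at most two of them negated. The negation of $G_u$ is an OR of at most $M^2$ formulas of type $\Pi_{d-2}$, which are literals if $d=2$. So each term becomes an OR of at most $M^4$ formulas of type $\Pi_{d-1}$, each with at most $M^{d+1}$ leaves. Hence $f_\alpha$ has a $\Sigma_d$ formula of size at most

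$$3(d+1)N^3M^{d+8}\le N^4\le n.$$

In particular, $f_\alpha\in H(d,S)$.

A substitution $X$ is *faithful* if

- it replaces each unused variable by 0,
- it replaces each variable belonging to an atom $u$ by a constant or by $z_u$, and
- it makes every tree of $u$ compute $z_u$.

We write $X(z)$ for the example obtained from an assignment $z$ to the atoms. If $X$ is faithful, then $F(X(z))=\Phi(z)$.

### 7.2. Two lemmas on DNF formulas

In this subsection $D$ is a $t$-DNF formula with its terms in a fixed order, $t\ge1$, and $0<p\le1/(16t)$. Let $\lambda=p/(1-p)$, so that $\lambda t\le1/15$. Both proofs use the encoding method of Razborov (1995). The first lemma is a version of the projection switching lemmas cited in Section 3, proved here in the form we need.

Suppose that the variables are partitioned into blocks. A *random projection* $\rho$ makes each variable *marked* with probability $p$ and each block *live* with probability $p$, all independently. An unmarked variable is replaced by 1. A marked variable in block $B$ is replaced by a new variable $v_B$ if $B$ is live, and by 0 if $B$ is dead. Write $D_\rho$ for the resulting function.

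**LEMMA 10.** With probability at least $1-2^{-t}$, the function $D_\rho$ has a $t$-CNF formula.

*Proof.* Call $\rho$ bad if there is no such formula. For each bad $\rho$, fix an assignment $\xi$ that falsifies $D_\rho$ and such that no set of at most $t$ of its values forces $D_\rho$ to be 0. For a set $Q$ of live blocks, let $(\rho,Q)$ denote $\rho$ followed by the assignment $v_B=\xi_B$ for $B\in Q$.

Start with $Q_0=\emptyset$. While $|Q_{j-1}|\le t$, make the following definitions.

- $T_j$ is the first term with no literal made false by $(\rho,Q_{j-1})$. It exists by the choice of $\xi$.
- $P_j$ is the set of live blocks outside $Q_{j-1}$ that contain a marked variable of $T_j$. It is nonempty, since otherwise $\xi$ would satisfy $D_\rho$.
- $C_j$ is the set of marked variables in these blocks that occur unnegated in $T_j$.
- $Q_j=Q_{j-1}\cup P_j$.

Let $\ell$ be the last step, so that $\sum_j|P_j|>t$. Obtain $\rho_j$ from $\rho$ by making the blocks of $P_j,\ldots,P_\ell$ dead and unmarking the variables of $C_j,\ldots,C_\ell$. Thus $\rho_{\ell+1}=\rho$.

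Every literal whose value is fixed by $(\rho,Q_{j-1})$ has the same value under $(\rho_j,Q_{j-1})$. The other literals of $T_j$ become true: the unnegated variables are now unmarked, and the negated ones are still marked and lie in dead blocks. So $T_j$ is also the first term with no literal made false by $(\rho_j,Q_{j-1})$.

As the record of step $j$, take the position in $T_j$ of one variable from each block $B\in P_j$, the value $\xi_B$ for each of these, and the positions of $C_j$. From $\rho_1$ and the records we recover $T_1,\rho_2,T_2,\rho_3,\ldots$, and finally $\rho$. Moreover,

$$\Pr[\rho]=\Pr[\rho_1]\prod_j\lambda^{|P_j|+|C_j|}\le2^{-t}\Pr[\rho_1]\prod_j(2\lambda)^{|P_j|}\lambda^{|C_j|}.$$

The sum of $(2\lambda)^{|P_j|}\lambda^{|C_j|}$ over all possible records of one step is at most

$$\big((1+4\lambda)^t-1\big)(1+\lambda)^t\le(e^{4/15}-1)e^{1/15}<1/2.$$

Summing over $\rho_1$, over $\ell\ge1$ and over the records bounds the probability of a bad projection by $2^{-t}$. Q.E.D.

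A random projection makes most blocks dead. In the last stage of the argument the blocks correspond to atoms, and we must keep all of them. The next lemma gives a weaker conclusion that does not need dead blocks.

For a set $Z$ of variables, let $D(Z)$ be the value of $D$ when the variables of $Z$ are 0 and all others are 1. Call $Z$ *$\ell$-bad* if $D(Z)=0$ and, for every $Y\subseteq Z$ with $|Y|\le t\ell$, there is a set $Z'$ with $Y\subseteq Z'\subseteq Z$ and $D(Z')=1$.

**LEMMA 11.** If $Z$ contains each variable independently with probability $p$, then $Z$ is $\ell$-bad with probability at most $2^{-\ell}$.

*Proof.* Let $Z$ be $\ell$-bad, and let $Y_0=\emptyset$. For $j=1,\ldots,\ell$, let $T_j$ be the first term whose negated variables lie in $Z$ and whose unnegated variables avoid $Y_{j-1}$. Obtain $Y_j$ from $Y_{j-1}$ by adding the variables of $T_j$ that lie in $Z$. Since $|Y_{j-1}|\le t\ell$, badness guarantees that $T_j$ exists.

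Let $C_j$ be the set of unnegated variables of $T_j$ that lie in $Z$. It is nonempty because $D(Z)=0$. For $i>j$ the set $C_i$ avoids $Y_j$. So the sets $C_j$ are disjoint, and the negated variables of $T_j$ all lie in

$$Z_j=Z\setminus(C_j\cup\cdots\cup C_\ell).$$

It follows that $T_j$ is still the first qualifying term when $Z$ is replaced by its subset $Z_j$.

Thus $Z_j$, $Y_{j-1}$ and the positions of $C_j$ in $T_j$ determine $Z_{j+1}$ and $Y_j$. So $Z$ is determined by $Z_1$ and $\ell$ nonempty sets of positions. Since $\Pr[Z]=\Pr[Z_1]\prod_j\lambda^{|C_j|}$, the bad sets have total probability at most $((1+\lambda)^t-1)^\ell\le2^{-\ell}$. Q.E.D.

### 7.3. Circuits become narrow

**LEMMA 12.** Let $C$ be a $\Sigma_{d+1}$ circuit of size at most $S$ over $L$-juntas. There is a faithful substitution $X$ such that $C(X(z))$ is an OR of at most $S$ functions that are $(L,4L^3)$-narrow.

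*Proof.* Set the unused variables to 0, and let $p=1/(16L)$. We first perform $d-2$ rounds, each of which removes one layer from the circuit and one from every tree. We maintain two conditions.

- The circuit has at most $S$ gates and is over $L$-juntas.
- In each tree, the bottom gates have fan-in at least $16L^2$ and all other gates have fan-in $M$.

Suppose that the bottom gates of the trees are AND gates. Take their sets of inputs as blocks and apply a random projection. A block has no marked variable with probability at most $(1-p)^{16L^2}\le e^{-L}$. A gate in the next layer has $pM=32L^2$ live children on average. By the Chernoff bound it has fewer than $16L^2$ with probability at most $e^{-4L^2}$.

The trees have at most $n$ gates in all, so with probability at least $3/4$ none of these events occurs. Then each live bottom gate becomes a single new variable. Each dead one becomes 0 and drops out of the OR gate above it. This preserves the condition on the trees.

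If the bottom gates of the circuit are OR gates, each computes an $L$-DNF formula. By Lemma 10, with probability at least $1-S2^{-L}\ge3/4$ they all become $L$-CNF formulas. Their clauses can then be fed directly to the AND gates above. If the bottom gates of the circuit are AND gates, apply Lemma 10 to their negations instead. Some projection therefore preserves both conditions.

When the bottom gates of the trees are OR gates, exchange the constants 0 and 1 in the projection. Lemma 10 still applies, as one sees by complementing all old and new variables.

After these rounds, every tree is an AND of at least $16L^2$ variables, and the circuit is an OR of ANDs of $L$-DNF formulas. Now mark each remaining variable independently with probability $p$. Replace the unmarked variables by 1 and the marked variables of atom $u$ by $z_u$. Let $X$ be the composition of all the substitutions. With probability at least $3/4$ every tree has a marked variable, and then $X$ is faithful.

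Take a bottom gate $D$ and a labelling $\sigma$ of fewer than $3L$ sites. Obtain $D_\sigma$ from $D$ by setting to 1 all variables of the atoms that are 1 in $z^\sigma$. Let $Z_\sigma$ be the set of marked variables of the other atoms. By Lemma 11, $Z_\sigma$ is $4L^2$-bad for $D_\sigma$ with probability at most $2^{-4L^2}$.

The number of pairs $(D,\sigma)$ is at most $S(NM+1)^{3L}\le S2^{3L^2}$. So with probability at least $3/4$ no pair is bad. Fix a marking for which this holds and $X$ is faithful.

Suppose that the gate $D$ is 0 on $X(z^\sigma)$, that is, $D_\sigma(Z_\sigma)=0$. Then there is a set $Y\subseteq Z_\sigma$ of at most $4L^3$ variables such that $D_\sigma(Z')=0$ whenever $Y\subseteq Z'\subseteq Z_\sigma$. Let $J$ be the set of atoms to which the variables of $Y$ belong. If $z\ge z^\sigma$ and $z$ is 0 on $J$, the variables that receive the value 0 form such a set $Z'$.

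So every bottom gate becomes $(L,4L^3)$-narrow, and hence so does every AND gate above the bottom gates. Q.E.D.

### 7.4. Grammars mix their examples

**LEMMA 13.** Let $X$ be faithful. Let $\Gamma$ be a grammar of size at most $S$ such that $F$ accepts every string of length $n$ generated by $\Gamma$. Then $\Gamma$ generates $X(z^\pi)$ for fewer than half of the total labellings $\pi$.

*Proof.* Suppose otherwise, and fix a parse tree for each of these strings. Let $s$ be the length of a stripe. In counting leaves, we ignore the unused positions.

Cut each parse tree as follows. While some node has at least $4s$ leaves remaining below it, choose a lowest such node and remove all remaining leaves below it as one *piece*. The leaves left at the end form a last piece. Since the parse tree is binary, every piece has fewer than $8s$ counted leaves. There are $16Ls$ counted leaves, so at most $4L$ nodes are chosen.

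The *signature* of the parse tree lists, for each chosen node, its nonterminal and the interval of positions that it spans. There are at most $(Sn^2+1)^{4L}\le2^{12L^2}$ signatures. The signature determines the pieces: a position belongs to the piece of the smallest listed interval containing it, or to the last piece if there is none.

Given several strings with the same signature, we may copy each piece from any one of them, and the result is generated by $\Gamma$. To see this, work upward through the listed intervals, and finally the whole string. For each, use the derivation from the string chosen for its piece. Substitute into it the derivations already built for the maximal listed intervals inside. The nonterminals match because the signatures agree.

Let $A$ be the set of total labellings with the most frequent signature. It contains more than a fraction $2^{-13L^2}$ of all total labellings. The listed intervals have at most $8L$ boundaries, so at least $8L$ stripes lie each within a single piece. A piece holds fewer than eight whole stripes. Hence there are distinct pieces $P_1,\ldots,P_L$, each containing a whole stripe.

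By (1), we may apply Lemma 4 to $A$ with $g=13L^2$. Let $\sigma$ be the resulting labelling. Draw $\pi_1,\ldots,\pi_L$ independently and uniformly from $A_\sigma$. An atom that is 0 in $z^\sigma$ is 1 in all of the $z^{\pi_i}$ with probability at most $(2/M)^L\le2^{-L}$. There are fewer than $2^L$ atoms, so we can fix a choice for which this happens to no atom.

Form a string $w$ by copying piece $P_i$ from $X(z^{\pi_i})$ for each $i$, and all other pieces from $X(z^{\pi_1})$. Then $\Gamma$ generates $w$.

If an atom $u$ is 1 in $z^\sigma$, it is 1 in every $z^{\pi_i}$. Its variables then have the same values in all $L$ strings, so $G_u(w)=1$. If $u$ is 0 in $z^\sigma$, it is 0 in some $z^{\pi_i}$. Its tree in a stripe contained in $P_i$ then has the value 0, so $G_u(w)=0$. Therefore $F(w)=\Phi(z^\sigma)=0$, a contradiction. Q.E.D.

### 7.5. The main result

*Proof of Theorem 8.* Take the list of all the $f_\alpha$. By Lemma 3 and (1), the fraction of them that disagree with $F$ on any example is at most

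$$N^{-r/5}\le n^{-r/25}\le n^{-\log n/(1000\log\log S)}.$$

It remains to show that $F\notin H(d,S)$. Suppose that $F=C\vee\Gamma$, and let $X$ be the substitution that Lemma 12 gives for $C$. Since $F(X(z))=\Phi(z)$, each of the narrow functions in that lemma is at most $\Phi$.

We have $8L^3<M$, so Lemma 5 shows that $C$ accepts $X(z^\pi)$ for at most a fraction $S2^{-L}\le1/4$ of the total labellings. By Lemma 13, $\Gamma$ generates $X(z^\pi)$ for fewer than half of them. But $F(X(z^\pi))=1$ for all of them, a contradiction. Q.E.D.

## 8. The depth that hypotheses need

Call a class *polynomially learnable* with given hypotheses if it can be identified with membership and equivalence queries whose number and size are polynomial in the number of variables and the size of the target.

**COROLLARY 14.** Fix $d\ge2$ and $e\ge1$. The class $\Sigma_d$ is polynomially learnable with $\Pi_e$ hypotheses if and only if $e\ge d+1$. It is polynomially learnable with $\Sigma_e$ hypotheses if and only if $e\ge d+2$. The dual statements hold for $\Pi_d$.

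*Proof.* In the excluded cases the hypotheses are $\Sigma_{d+1}$ circuits of polynomial size, and Corollary 9 gives a lower bound of $n^{\Omega(\log n/\log\log n)}$ queries.

For the converse it is enough to use $\Pi_{d+1}$ hypotheses. We recall the sampling idea of Bshouty et al. (1996). Let $n\ge3$, and let $U$ be the set of targets consistent with the answers so far. Take an AND of $2n$ ORs, each of $2n$ independent uniform members of $U$. This is a $\Pi_{d+1}$ circuit.

An example accepted by at least half of $U$ is rejected with probability at most $2n2^{-2n}<2^{-n}$. An example accepted by at most a fraction $1/(4n)$ of $U$ is accepted with probability at most $2^{-2n}$. So some such circuit makes no error of either kind. Every counterexample to it eliminates at least a fraction $1/(4n)$ of $U$. Initially $\log|U|$ is polynomial, so polynomially many queries suffice. Q.E.D.

Thus one extra layer helps only if it changes the top gate. After a very small change in the targets, neither choice of top gate helps.

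**COROLLARY 15.** Fix $d\ge2$. The concepts $f\oplus v$, where $f$ is a $\Sigma_d$ formula and $v$ is one further variable, are not polynomially learnable with circuits of depth $d+1$, even if the learner may choose the top gate anew for each query.

*Proof.* Use the targets $f_\alpha\oplus v$, which have $\Sigma_{d+1}$ circuits of polynomial size. They disagree with $F\oplus v$ exactly where the $f_\alpha$ disagree with $F$. A $\Sigma_{d+1}$ circuit for $F\oplus v$ gives one for $F$ on setting $v=0$. A $\Pi_{d+1}$ circuit gives one on setting $v=1$ and negating. So $F\oplus v$ is a decoy against both kinds of circuit together, and Theorem 1 applies. Q.E.D.

## 9. Comments

Every target constructed here accepts all examples accepted by its decoy. The lower bounds therefore persist if the learner may also ask whether a hypothesis is a subset of the target. In the proof of Theorem 1, answer *yes* when $h\le F$, and otherwise return a fixed example accepted by $h$ and rejected by $F$.

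Theorem 8 can also be read as a circuit lower bound for a total function. For any fixed $d\ge2$ and $a$, it gives a function with randomized $\Sigma_d$ formulas of size $n$ and one-sided error at most $n^{-a}$, whose deterministic $\Sigma_{d+1}$ circuits have size $2^{n^{\Omega(1)}}$.

For hypotheses of polynomial size, the bound of Corollary 9 is quasi-polynomial. It does not numerically supersede the bound of Hellerstein et al. (2012) in their setting of DNF hypotheses without membership queries. We do not know whether the trade-off in Corollary 9 is optimal, or whether the number of queries and the size of the hypotheses can both be forced to be exponential.

Finally, these results depend on the form of the hypotheses, as Corollary 14 shows they must. They do not imply that DNF formulas are hard to learn in Valiant's model with unrestricted hypotheses.
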